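# The Price of Unanimity in Fair Clustering Under a Bounded Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

In fair clustering under a bounded cost, each of $m$ colors suffers some proportional violation, and a utilitarian, egalitarian or leximin objective decides how a budget $U$ is shared among them. We ask how much the budget must grow before no such decision is needed. That is, when can one clustering treat *every* color as well as that color could be treated if the whole budget were spent on it? We determine this factor for every $\ell_p$ objective, allowing a rounding error inverse in the smallest color-blind cluster size. For $k$-median it lies between $2m-3$ and $2m+1$. For $k$-means it is unbounded with three colors, but becomes $\Theta(\sqrt{m/\epsilon})$ if each color concedes $\epsilon$. For general finite $p$ it is $\Theta(p\,m^{1/p}\epsilon^{-(1-1/p)})$. Our method also replaces the known exponential search for the utilitarian objective by a single linear program with the same cost guarantee, and it gives a polynomial-time leximin algorithm with a provable guarantee.

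## 1 Introduction

When the points being clustered are people, it is common to require that each demographic group, or *color*, hold roughly a prescribed share of every cluster. Such a requirement can raise the clustering cost without limit. Esmaeili, Brubach, Srinivasan and Dickerson [1] therefore proposed to fix a cost budget $U$ and to minimize unfairness within it. In their model each color $h$ is a player, and its loss $\Delta_h$ is its worst proportional violation over the clusters. The losses are combined by a rule from social choice.

Such a rule is needed only to the extent that the players conflict, and the size of this conflict does not seem to have been studied. Let $\Delta_h^*$ be the loss of color $h$ when it chooses the clustering by itself. *What does it cost to give every color $h$ the loss $\Delta^*_h$ in the same clustering?*

One might guess $mU$, one budget per color. However, the colors' solutions can undo each other. Consider a road whose population is half red and half blue and grows geometrically from left to right, with a green town at the right end. Red can lower its share everywhere by moving one step to the right, and so can blue. If both move, their shares along the road stay the same. To satisfy both, the far end of the road must be clustered with green points.

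**Our Contributions.** We call the necessary increase in the budget the *price of unanimity* and give matching upper and lower bounds for it. Here $n$ is the number of points and $\ell$ is the smallest cluster size in a color-blind clustering.

| Objective | Excess over $\Delta_h^*$ | Worst-case price |
|---|---|---|
| $k$-median | $1/\ell$ | between $2m-3$ and $2m+1$ |
| $k$-means | $\epsilon+1/\ell$ | $\Theta(\sqrt{m/\epsilon})$ |
| finite $p$ | $\epsilon+1/\ell$ | $\Theta(p\,m^{1/p}\epsilon^{-(1-1/p)})$ |

The constants are absolute, and the prices do not depend on $n$ or $k$. The upper bounds hold in every metric space and the lower bounds hold on the line. Taking $p\approx\log n$ gives the price $\Theta(\epsilon^{-1}\log n)$ for $k$-center. If each color alone can guarantee itself a positive share of every cluster, we also remove the concession $\epsilon$.

The same tools improve the algorithms for the original problem. Its natural relaxation is not convex, so the utilitarian algorithm of [1] solves $O(\epsilon^{-(m-1)})$ linear programs (LPs), and the leximin objective is handled there by a heuristic. We show that the cluster sizes can be frozen at their color-blind values with no loss in the cost guarantee. One LP then suffices for the utilitarian objective, and $m$ LPs suffice for leximin. All proofs are in Appendix A.

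## 2 Related Work

Proportional representation in clustering goes back to Chierichetti et al. [2]. Bercea et al. [3] and Bera et al. [4] handled general bounds with a small additive violation. Later work includes an $O(\log k)$-approximation for $k$-median with no violation in time $n^{O(m)}$ [5], and sharper ratios for Euclidean $k$-means [6]. These papers compare with a clustering that satisfies all colors together. They do not relate its cost to the costs of satisfying the colors separately.

The closest work is [1]. Hakim et al. [7] continued it by computing the cost–fairness Pareto front for fixed centers in time $O(kn^{m(k-1)})$. Zhang et al. [8] obtain linear formulations for different objectives, in which violations are weighted by cluster size and summed. For the utilitarian and leximin objectives of [1], we know of no earlier algorithm with comparable guarantees that is polynomial in both $m$ and $k$. Simultaneous guarantees have been studied for two different notions of fair clustering [9] and for all symmetric norms of a cost vector [10, 11]. Our benchmark is the separate optimum of each coordinate.

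Several ingredients are borrowed. The rounding is that of [3]. Encoding a clustering by a doubly stochastic matrix is standard for $k$-means [12], and fair spectral clustering imposes linear constraints on a similarly normalized matrix [13]. Böhm et al. [14] transport points to other input points and then cluster the destinations. Our dual argument uses a discrete form of the Hopf–Lax evolution, a standard tool for transport inequalities [15]. The LP formulation of leximin is from [16].

## 3 Preliminaries

Let $\mathcal C$ be a set of $n\ge2$ points in a metric space with distance $d$. Points may share a location. Each point $j$ has one color $\chi(j)\in\mathcal H$, where $|\mathcal H|=m$. We write $\mathcal C^h$ for the points of color $h$ and $r_h=|\mathcal C^h|/n$.

A *clustering* is an assignment $\phi$ of the points to at most $k$ centers from a candidate set. Its cost is $(\sum_j d(j,\phi(j))^p)^{1/p}$, where $p$ is a positive integer or $\infty$. The values $p=1,2,\infty$ give $k$-median, $k$-means and $k$-center. Running times are stated for fixed $p$.

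The *share* of $h$ in a nonempty cluster $C$ is $|C\cap\mathcal C^h|/|C|$. Given bounds $0\le\beta_h\le\alpha_h\le1$, the *violation* $\Delta_h(\phi)$ is the largest distance from a share of $h$ to the interval $[\beta_h,\alpha_h]$.

A clustering is *affordable* if its cost is at most $U$. We assume that $U>0$ and that an affordable clustering exists. The problem **FCBC** of [1] asks for an affordable clustering that minimizes one of the following:

- $\sum_h\Delta_h$ (utilitarian);
- $\max_h\Delta_h$ (egalitarian);
- the decreasingly sorted vector of violations, in lexicographic order (leximin).

Our algorithms start from a *reference clustering* $\psi$ of cost at most $\rho U$, such as the output of a color-blind $\rho$-approximation. For statements about existence we may take $\rho=1$. Let $\ell$ be the size of the smallest nonempty cluster of $\psi$.

Our rounding error is $1/\ell$. The rounding error in [1] is $2/L(U')$, where $U'=(2+\rho)U$ and $L(U')$ is the smallest nonempty cluster size among *all* clusterings of cost at most $U'$. Thus $\ell\ge L(U')$, and $\ell$ can be read off from $\psi$.

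## 4 Unanimous Clustering Under a Bounded Cost (UCBC)

**The Benchmark:** Each color is compared with its own best use of the budget:
$$\Delta_h^*=\min\{\Delta_h(\phi):\phi\text{ is affordable}\}.$$
Different colors may use different centers, and each may harm the others arbitrarily.

**The Objective:** A clustering is *$\delta$-unanimous* if
$$\Delta_h(\phi)\le\Delta_h^*+\delta\qquad\text{for all }h\in\mathcal H.$$
No color then gains more than $\delta$ by switching to any affordable clustering. The problem **UCBC** is to find a cheap $\delta$-unanimous clustering. The *price of unanimity* is the least cost of such a clustering divided by $U$.

The price is finite on each instance. In any clustering, $r_h$ is a weighted average of the shares of $h$, so a single cluster is $0$-unanimous.

## 5 Lower Bounds for UCBC

The following bounds need no complexity assumption. The instances lie on the line and use the natural targets $\beta_h=\alpha_h=r_h$. Centers may be restricted to the input points or allowed anywhere.

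Even for $k$-median, one budget per color is not enough.

**Theorem 5.1.** *Let $p=1$ and $m\ge3$. There are instances with $k=2$ in which, for every $\delta\ge0$, each $\delta$-unanimous clustering costs at least $(2m-3)(1-4m\delta)U$. They have a reference clustering of cost zero with $\ell$ arbitrarily large.*

For $p>1$, the road from the introduction forces a dependence on the concession.

**Theorem 5.2.** *There is an absolute constant $c>0$ such that the following hold for every $\epsilon\in(0,1/9]$.*

**(a)** *For every finite $p$ and $m\ge3$, there is an instance in which each $\epsilon$-unanimous clustering costs at least $c\,p\,m^{1/p}\epsilon^{-(1-1/p)}U$.*

**(b)** *For $p=\infty$ and $m=3$, there are arbitrarily large instances in which each $\epsilon$-unanimous clustering costs at least $c\,\epsilon^{-1}(\ln n)\,U$.*

*All these instances have a reference clustering of cost zero with $\ell\ge2/\epsilon$.*

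Because $\ell$ is large in these instances, allowing a further error of $1/\ell$ does not change the order of the bounds.

## 6 Algorithms for UCBC

Our main theorem matches these lower bounds. It follows from Lemmas 6.2 and 6.3 and Theorem 6.4.

**Theorem 6.1.** *Given $\psi$, Algorithm 1 solves $m+1$ LPs and one minimum-cost flow problem. Its output has the same centers and cluster sizes as $\psi$ and satisfies the following.*

**(a)** *For $p=1$ and $\epsilon=0$, it is $(1/\ell)$-unanimous and costs at most $(2m+\rho)U$.*

**(b)** *For finite $p$ and $\epsilon\in(0,1)$, it is $(\epsilon+1/\ell)$-unanimous and costs at most*
$$\Big((4m)^{1/p}(6p/\epsilon)^{1-1/p}+\rho\Big)U.$$

**(c)** *For $p=\infty$ and $\epsilon\in(0,1)$, it is $(\epsilon+1/\ell)$-unanimous and costs $O(\epsilon^{-1}\log n+\rho)\,U$.*

**(d)** *Suppose that $\beta_h-\Delta_h^*\ge\gamma>0$ for all $h$. Then for every $p\le\infty$ and $\epsilon=0$, it is $(1/\ell)$-unanimous and costs $O(m^{1/p}\gamma^{-(1-1/p)}+\rho)\,U$.*

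### 6.1 Replacing Clusterings by Plans

To combine clusterings with different centers and sizes, we first put them in a common form. Place a *slot* at each input point. A *plan* is a nonnegative matrix $(z_{ij})_{i,j\in\mathcal C}$ with $\sum_i z_{ij}=1$ for every $j$. It sends a fraction $z_{ij}$ of point $j$ to slot $i$. The *profile* of slot $i$ and the *transport cost* of the plan are
$$\mu^z_i(h)=\sum_{j\in\mathcal C^h}z_{ij},\qquad W(z)=\sum_{i,j}z_{ij}\,d(i,j)^p .$$
Let $W_h(z)$ be the part of $W(z)$ with $j\in\mathcal C^h$. A plan is *balanced* if each slot receives total mass exactly $1$.

**Lemma 6.2.** *For every affordable clustering there is a balanced plan $z$ in which $\mu^z_i(h)$ is the share of $h$ in the cluster of $i$. For finite $p$, it satisfies $W(z)\le(2U)^p$ and $W_h(z)\le2^{p-1}U^p$ for all $h$. For $p=\infty$, it uses only pairs with $d(i,j)\le2U$.*

To go back, we pool the slots according to $\psi$ and round.

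**Lemma 6.3.** *From a balanced plan $z$ we can compute, by one minimum-cost flow, a clustering with the centers and cluster sizes of $\psi$. Every share of $h$ in it is within $1/\ell$ of the interval $[\min_i\mu_i^z(h),\max_i\mu_i^z(h)]$. For any finite exponent $p$, its cost is at most $W(z)^{1/p}$ plus the cost of $\psi$. For $p=\infty$ the same holds with $\max\{d(i,j):z_{ij}>0\}$ in place of $W(z)^{1/p}$.*

Each color can now act alone. Color $h$ solves the following LP in nonnegative variables $\Delta$ and $y_{ij}$, for $i\in\mathcal C$ and $j\in\mathcal C^h$:
$$\min\ \Delta\quad\text{s.t.}\quad\sum_iy_{ij}=1\ \ \forall j,\qquad\beta_h-\Delta\le\mu^y_i(h)\le\alpha_h+\Delta\ \ \forall i,\qquad W_h(y)\le2^{p-1}U^p.\tag{1}$$
For $p=\infty$, the last constraint is replaced by $y_{ij}=0$ whenever $d(i,j)>2U$.

> **Algorithm 1: ALG-UCBC$(\psi,U,\epsilon)$**
> 1. For each color $h$, let $\hat\Delta_h$ be the value of (1). Set $a_h=\max(0,\beta_h-\hat\Delta_h)$ and $b_h=\alpha_h+\hat\Delta_h$.
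> 2. Find a balanced plan $z$ minimizing $W(z)$ subject to $(1-\epsilon)a_h\le\mu^z_i(h)\le b_h+\epsilon$ for all $i$ and $h$.
> 3. Return the clustering given by Lemma 6.3.
>
> For $p=\infty$, Steps 2 and 3 use the exponent $\lceil\log_2n\rceil$.

### 6.2 Rebalancing a Plan

Together, the solutions of (1) form a plan in which every color has the right *amount* in every slot. The slots may be overfull or underfull, so the *shares* may be wrong. The main step is to bound the cost of repairing this.

**Theorem 6.4.** *Let $p$ be finite, and let $y$ be any plan with $0\le a_h\le\mu_i^y(h)\le b_h$ for all $i$ and $h$. In each case below there is a balanced plan $z$ with*
$$(1-\epsilon)a_h\le\mu^z_i(h)\le b_h+\epsilon\qquad\text{for all }i,h$$
*and with the stated transport cost.*

**(a)** *If $p=1$ and $\epsilon=0$, then $W(z)\le2W(y)$.*

**(b)** *If $\epsilon\in(0,1)$, then $W(z)\le4(3p/\epsilon)^{p-1}W(y)$.*

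**(c)** *If $\epsilon=0$ and $a_h\ge\gamma>0$ for all $h$, then $W(z)\le2(3/\gamma)^{p-1}W(y)$.*

The proof bounds the dual LP, which has a price for each color in each slot. A weighted quantile of these prices serves as the price of the slot's capacity and separates the colors. For $p=1$ this suffices, because a quantile of Lipschitz functions is Lipschitz. For $p>1$ we smooth the prices repeatedly, charging geometrically more for each step. The error terms then cancel in a weighted average over the steps.

## 7 A Search over the Violations Is Not Needed

We return to FCBC. The constraints in [1] multiply $\Delta_h$ by a variable cluster size, which is why they are not convex. In a balanced plan all sizes equal $1$.

Let $Q$ be the set of $\Delta\in[0,1]^{\mathcal H}$ for which some balanced plan $z$ satisfies
$$W(z)\le(2U)^p,\qquad\beta_h-\Delta_h\le\mu_i^z(h)\le\alpha_h+\Delta_h\quad\forall i,h.\tag{2}$$
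For $p=\infty$, we again replace the cost constraint by forbidding pairs with $d(i,j)>2U$. The system is jointly linear in $z$ and $\Delta$.

**Theorem 7.1.** *The polytope $Q$ contains the violation vector of every affordable clustering. For every $\Delta\in Q$, we can compute in polynomial time a clustering of cost at most $(2+\rho)U$ with violations at most $\Delta_h+1/\ell$. At this cost:*

**(a)** *One LP solves the utilitarian objective with additive error $m/\ell$. One LP solves the egalitarian objective with additive error $1/\ell$.*

**(b)** *With $m$ LPs we find a vector $\hat\Delta$ that is at least as good in the leximin order as every affordable clustering, and a clustering with violations at most $\hat\Delta_h+1/\ell$.*

For comparison, the utilitarian algorithm of [1] has the same cost bound, uses $O(\epsilon^{-(m-1)})$ LPs, and has error $m(\epsilon+2/L(U'))$. If the centers are prescribed, the two results are incomparable: [1] stays within cost $U$, whereas Theorem 7.1 gives $3U$.

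## 8 Serving Several Objectives at Once

A decision maker may only want to avoid choosing among a few objectives. The price then depends on the number of objectives rather than on the number of colors.

**Theorem 8.1.** *Let $\hat\Delta$ be the coordinatewise minimum of $t$ given vectors in $Q$. In polynomial time we can compute:*

**(a)** *for $p=1$, a clustering of cost at most $(4t+\rho)U$ with violations at most $\hat\Delta_h+1/\ell$;*

**(b)** *for finite $p$ and $\epsilon\in(0,1)$, a clustering of cost at most $((8t)^{1/p}(6p/\epsilon)^{1-1/p}+\rho)U$ with violations at most $\hat\Delta_h+\epsilon+1/\ell$.*

*Moreover, for $m\ge2$ and $\delta\in(0,1]$, we can compute $t=O(\delta^{-1}\log m)$ vectors in $Q$ for which $\|\hat\Delta\|\le(1+\delta)\|\Delta(\phi)\|$ for every affordable $\phi$ and every monotone symmetric norm.*

For example, take $t=2$. One $k$-median clustering of cost at most $(8+\rho)U$ meets the utilitarian, egalitarian and leximin guarantees of Theorem 7.1 together, for any number of colors.

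## References

[1] S. Esmaeili, B. Brubach, A. Srinivasan, J. Dickerson. Fair clustering under a bounded cost. NeurIPS 2021. arXiv:2106.07239.

[2] F. Chierichetti, R. Kumar, S. Lattanzi, S. Vassilvitskii. Fair clustering through fairlets. NeurIPS 2017.

[3] I. Bercea, M. Groß, S. Khuller, A. Kumar, C. Rösner, D. Schmidt, M. Schmidt. On the cost of essentially fair clusterings. APPROX 2019.

[4] S. Bera, D. Chakrabarty, N. Flores, M. Negahbani. Fair algorithms for clustering. NeurIPS 2019.

[5] Z. Dai, Y. Makarychev, A. Vakilian. Fair representation clustering with several protected classes. arXiv:2202.01391.

[6] K. Cheng, G. Mo, S. Song, H. Ding. A $(3+\epsilon)$-approximation for fair $k$-means and a matching lower bound. arXiv:2609.07974.

[7] R. Hakim, A.-A. Stoica, C. Papadimitriou, M. Yannakakis. The fairness-quality trade-off in clustering. arXiv:2408.10002.

[8] C. J. Zhang, S. Esmaeili, J. Morgenstern. Welfare-centric clustering. arXiv:2508.10345.

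[9] J. Dickerson, S. Esmaeili, J. Morgenstern, C. J. Zhang. Doubly constrained fair clustering. arXiv:2305.19475.

[10] A. Goel, A. Meyerson. Simultaneous optimization via approximate majorization for concave profits or convex costs. Algorithmica, 2006.

[11] D. Chakrabarty, C. Swamy. Approximation algorithms for minimum norm and ordered optimization problems. STOC 2019.

[12] J. Peng, Y. Wei. Approximating $k$-means-type clustering via semidefinite programming. SIAM J. Optim., 2007.

[13] M. Kleindessner, S. Samadi, P. Awasthi, J. Morgenstern. Guarantees for spectral clustering with fairness constraints. ICML 2019.

[14] M. Böhm, A. Fazzone, S. Leonardi, C. Schwiegelshohn. Fair clustering with multiple colors. arXiv:2002.07892.

[15] S. Bobkov, I. Gentil, M. Ledoux. Hypercontractivity of Hamilton–Jacobi equations. J. Math. Pures Appl., 2001.

[16] W. Ogryczak, T. Śliwiński. On direct methods for lexicographic min-max optimization. ICCSA 2006.

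[17] R. Bhatia. *Matrix Analysis*. Springer, 1997.

## Appendix A: Omitted Proofs

### A.1 Proofs for Section 5

Both constructions have *ordinary* colors and *filler* colors. We use two observations.

**Fact A.1.** *Suppose that $\beta_h=\alpha_h=r_h\le\theta/2$, and that some affordable clustering keeps all shares of $h$ at most $\theta$. Then every $\delta$-unanimous clustering keeps them at most $\theta+\delta$.*

Indeed, $\Delta_h^*\le\max(r_h,\theta-r_h)=\theta-r_h$.

**Lemma A.2.** *Let $p$ be finite and $\tau\in(0,1]$. Suppose that every cluster has at least $\tau$ times as many filler points as ordinary points. Let $R_j$ be the distance from an ordinary point $j$ to the nearest filler point. Then the $p$-th power of the cost is at least $2^{1-p}\tau\sum_jR_j^p$.*

*Proof.* Take a cluster with ordinary points $A\ne\emptyset$ and filler points $F$. Let $d_j$ be the distance from $j$ to its center. For $j\in A$ and $i\in F$ we have $R_j^p\le2^{p-1}(d_j^p+d_i^p)$. Averaging over $i$ and summing over $j$ gives
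$$\sum_{j\in A}R_j^p\le2^{p-1}\Big(\sum_{j\in A}d_j^p+\frac{|A|}{|F|}\sum_{i\in F}d_i^p\Big)\le\frac{2^{p-1}}{\tau}\sum_{j\in A\cup F}d_j^p .$$
Now sum over the clusters. ∎

**Proof of Theorem 5.1.** Let $t=m-1$ and let $s$ be a positive integer. At position $0$, put $(2t-1)s$ points of each of $t$ ordinary colors. At position $1$, put $4t(2t-1)s$ filler points. Set $k=2$, $U=ts$ and $\theta=1/(2t)$. Clustering by position costs zero and has $\ell=t(2t-1)s$.

Fix an ordinary color $h$, and reassign $ts$ of its points to position $1$. This is affordable. The share of $h$ at position $0$ becomes
$$\frac{(t-1)s}{2t(t-1)s}=\theta.$$
Its share at position $1$ is below $\theta$, and $r_h\le\theta/2$.

We may assume $\delta<1/(4m)$. By Fact A.1, the ordinary colors have total share at most $1/2+t\delta$ in each cluster of a $\delta$-unanimous clustering. So Lemma A.2 applies with
$$\tau=\frac{1-2t\delta}{1+2t\delta}\ge1-4m\delta$$
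and $R_j=1$. The cost is at least $\tau\,t(2t-1)s=\tau(2m-3)U$. ∎

**Proof of Theorem 5.2.** Let $s$ be a positive integer. Set $\eta=9\epsilon\le1$, $R=\lceil s/\eta\rceil$ and $\theta=1/(2+\eta)\ge1/3$. Define
$$n_1=\lceil1/\epsilon\rceil,\qquad n_{x+1}=\lceil(1+\eta)n_x\rceil,\qquad N=\sum_{x=1}^{2R}n_x .$$
Since $\eta n_x\ge1$, we have $n_{x+1}\le(1+2\eta)n_x$.

A *road* has two ordinary colors of its own. It has $n_x$ points of each at position $x$, for $x=1,\dots,2R$, and $4N$ filler points at position $2R+1$. Take $g=\lfloor(m-1)/2\rfloor\ge m/4$ translated roads, and use the remaining one or two colors for the filler. Place the roads so far apart that any cluster meeting two of them already costs more than the claimed bound.

Set $k=g(2R+1)$ and $U=N^{1/p}$, with $U=1$ for $p=\infty$. Clustering by position costs zero and has $\ell\ge2n_1\ge2/\epsilon$.

*One color alone.* Fix an ordinary color $h$. Reassign each of its points one position to the right and leave all other points in place. This costs $U$. At a position $x\in\{2,\dots,2R\}$ of its road, the share of $h$ is $n_{x-1}/(n_{x-1}+n_x)\le\theta$. It is at most $1/5$ at position $2R+1$, and zero elsewhere. Also $r_h\le1/6\le\theta/2$.

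*All colors together.* Consider an $\epsilon$-unanimous clustering in which no cluster meets two roads. By Fact A.1, the filler share of each cluster is at least
$$1-2\theta-2\epsilon=\frac{\eta}{2+\eta}-2\epsilon\ge\epsilon .$$

**(a)** Take $s=p$. Then $\eta R\le2p$, so
$$N=\sum_{x\le R}(n_x+n_{x+R})\le2(1+2\eta)^R\sum_{x\le R}n_x\le2e^{4p}\sum_{x\le R}n_x .$$
Each road therefore has at least $Ne^{-4p}$ ordinary points with $R_j\ge R$. By Lemma A.2 with $\tau=\epsilon$, the cost is at least
$$\big(2^{1-p}\epsilon\, gNe^{-4p}R^p\big)^{1/p}\ \ge\ \frac{p\,m^{1/p}\epsilon^{-(1-1/p)}}{72e^4}\,U .$$

**(b)** Take any $s\ge\ln(1/\epsilon)$. A cluster containing a point at position $1$ also contains filler, so its radius is at least $R\ge s/(9\epsilon)$. On the other hand,
$$n=6N\le12Rn_1e^{8s}=O(se^{8s}/\epsilon^2),$$
so $\ln n=O(s)$. ∎

### A.2 Proofs for Section 6

**Proof of Lemma 6.2.** If $i$ and $j$ have different colors and lie in the same cluster $C$, set $z_{ij}=1/|C|$. Let $z_{jj}$ be the share of $\chi(j)$ in the cluster of $j$. Set all other entries to zero. This matrix is symmetric, has row sums $1$, and has the required profiles.

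Let $d_j$ be the distance from $j$ to its center. Within a cluster we have $d(i,j)\le d_i+d_j$, which settles $p=\infty$.

For finite $p$ we have $d(i,j)^p\le2^{p-1}(d_i^p+d_j^p)$. Summing over all ordered pairs in each cluster $C$ with weight $1/|C|$ gives $W(z)\le2^pU^p$. In $W_h(z)$, only pairs with $j\in\mathcal C^h$ and $i\notin\mathcal C^h$ contribute. Each point of $C$ lies in at most $|C|$ such pairs, so $W_h(z)\le2^{p-1}U^p$. ∎

**Proof of Lemma 6.3.** For each center $c$ used by $\psi$, let $x_{cj}=\sum_{i:\psi(i)=c}z_{ij}$. This is a fractional assignment. Since $z$ is balanced, center $c$ receives mass exactly $|\psi^{-1}(c)|$, and its share of $h$ is the average of $\mu^z_i(h)$ over $i\in\psi^{-1}(c)$.

By Minkowski's inequality with weights $z_{ij}$, and balance, the fractional cost is
$$\Big(\sum_{i,j}z_{ij}\,d(j,\psi(i))^p\Big)^{1/p}\le W(z)^{1/p}+\Big(\sum_id(i,\psi(i))^p\Big)^{1/p}.$$
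For $p=\infty$, the triangle inequality gives the corresponding bound on the support of $x$.

We round as in [3]. Regard $x$ as a flow that sends one unit from each point $j$ through nodes $(c,\chi(j))$ to the centers $c$. Keep only the arcs with $x_{cj}>0$. Bound the flow on each arc $(c,h)\to c$ by the floor and ceiling of its current value, and require $c$ to receive $|\psi^{-1}(c)|$ units.

All bounds are integers, so there is an integral flow of no greater cost. It preserves the cluster sizes and changes each color count by less than $1$. Hence it changes each share by less than $1/\ell$. ∎

**Proof of Theorem 6.4.** Write $\mu_i=\mu_i^y$ and $W=W(y)$. For $v\in\mathbb R^{\mathcal H}$, write $|v|=\sum_hv(h)$. Define
$$B=\prod_h[(1-\epsilon)a_h,\,b_h],\qquad K'=\{q\in B:|q|=1-\epsilon\},$$
$$K=\{q+\epsilon v:\ q\in K',\ v\ge0,\ |v|=1\}.$$
Each $\mu_i$ lies in $B$. A plan whose profiles all lie in $K$ is balanced and satisfies the required bounds, so it suffices to find a cheap plan of this kind.

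The average of the $\mu_i$ is $r=(r_h)$, so $a_h\le r_h\le b_h$. Thus $(1-\epsilon)r\in K'$ and $r\in K$. In particular, the plan $z_{ij}=1/n$ has all its profiles in $K$.

*Step 1: the dual.* Fix $M>0$, to be chosen later. Consider the LP that minimizes $W(z)/M$ over plans $z$ and vectors $v_i\in K$, subject to $\mu_i^z=v_i$. It is feasible and bounded. Dualize these equalities with multipliers $f_i\in\mathbb R^{\mathcal H}$. By strong duality, its value is the supremum over $f$ of $V-Z$, where
$$V=\sum_j\min_i\Big(f_i(\chi(j))+\frac{d(i,j)^p}{M}\Big),\qquad Z=\sum_i\max_{v\in K}\langle f_i,v\rangle .$$
We fix $f$ and bound $V-Z$.

*Step 2: a quantile.* Let $\kappa_h=b_h-(1-\epsilon)a_h$ and $\kappa=(1-\epsilon)(1-\sum_ha_h)$. Since $\sum_ha_h\le1\le\sum_hb_h$, we have $0\le\kappa\le\sum_h\kappa_h$. For $g\in\mathbb R^{\mathcal H}$, define
$$\lambda(g)=\max\Big\{\min_{h\in A}g(h):\ \emptyset\ne A\subseteq\mathcal H,\ \sum_{h\in A}\kappa_h\ge\kappa\Big\}.$$
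The value $\lambda(g)$ is one of the coordinates of $g$. The function $\lambda$ is monotone and commutes with adding a constant to all coordinates. Therefore
$$\lambda(g)-\lambda(g')\le\max_h\,(g(h)-g'(h)).\tag{3}$$

By the definition of $\lambda$, the numbers $\kappa_h$ sum to at most $\kappa$ over the colors with $g(h)>\lambda(g)$. They sum to at least $\kappa$ over the colors with $g(h)\ge\lambda(g)$. Start at the lower corner of $B$ and add total mass $\kappa$: first fill the colors with $g(h)>\lambda(g)$, and then put the remainder on the ties.

This gives a vector $q(g)\in K'$. It is at its upper bound where $g(h)>\lambda(g)$ and at its lower bound where $g(h)<\lambda(g)$. So for every $\mu\in B$ and every $h$,
$$(g(h)-\lambda(g))\,(\mu(h)-q(g)(h))\le0.$$
Summing over $h$ gives
$$\langle g,\mu\rangle\le\langle g,q(g)\rangle+\lambda(g)\,(|\mu|-1+\epsilon).\tag{4}$$

*Step 3: smoothing.* Take weights $w_0,w_1,\ldots\ge1$, to be chosen later. Set $f^0=f$ and
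$$f^{t+1}_j(h)=\min_i\big(f^t_i(h)+w_t\,d(i,j)^p\big).$$
These values do not increase with $t$, and they never fall below the smallest entry of $f$. Put
$$F_t=\sum_i\langle f_i^t,\mu_i\rangle,\qquad\Lambda_t=\sum_i\lambda(f_i^t),\qquad D_t=\Lambda_0-\Lambda_t .$$
The sequence $D_t$ is nonnegative and bounded, and $D_0=0$.

Let $M_t=\big(\sum_{s=0}^tw_s^{-1/(p-1)}\big)^{p-1}$ for $p>1$, and let $M_t=1$ for $p=1$. For any points $i_0,\dots,i_{t+1}$, the triangle inequality and Hölder's inequality give
$$d(i_0,i_{t+1})^p\le M_t\sum_{s=0}^tw_s\,d(i_s,i_{s+1})^p.$$
Unrolling the recursion, we get $f_j^{t+1}(h)\ge\min_i(f_i(h)+d(i,j)^p/M_t)$. Hence, whenever $M\ge M_t$,
$$V\le\sum_jf_j^{t+1}(\chi(j))\le\sum_{i,j}y_{ij}\big(f_i^t(\chi(j))+w_t\,d(i,j)^p\big)=F_t+w_tW.\tag{5}$$

*Step 4: charging the imbalance.* Let $t\ge1$. The recursion and (3) give
$$\lambda(f_i^t)\le\lambda(f_j^{t-1})+w_{t-1}d(i,j)^p\qquad\text{for all }i,j.$$
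Multiply by $y_{ij}$ and sum. Since $\sum_jy_{ij}=|\mu_i|$ and $\sum_iy_{ij}=1$,
$$\sum_i|\mu_i|\,\lambda(f_i^t)\le\Lambda_{t-1}+w_{t-1}W.\tag{6}$$

Let $q_i^t=q(f_i^t)$. Adding mass $\epsilon$ to $q_i^t$ on a color $h$ with $f_i(h)=\lambda(f_i)$ gives a vector in $K$. Since $f^t\le f$ and $q_i^t\ge0$,
$$\sum_i\langle f_i^t,q_i^t\rangle\le\sum_i\langle f_i,q_i^t\rangle\le Z-\epsilon\Lambda_0.\tag{7}$$

Apply (4) with $g=f_i^t$ and $\mu=\mu_i$, sum over $i$, and use (6) and (7). We obtain
$$F_t-Z\le w_{t-1}W+\Lambda_{t-1}-(1-\epsilon)\Lambda_t-\epsilon\Lambda_0=w_{t-1}W+(1-\epsilon)D_t-D_{t-1}.\tag{8}$$
Together with (5), this shows that whenever $M\ge M_t$,
$$V-Z\le(w_{t-1}+w_t)W+(1-\epsilon)D_t-D_{t-1}.\tag{9}$$

*Step 5: choosing the weights.*

**(a)** Take all $w_t=1$ and $M=1$. The triangle inequality gives $f^2=f^1$, so $D_2=D_1$. Then (9) with $t=2$ gives $V-Z\le2W$.

**(b)** Take $w_t=(1+\epsilon/2)^t$ and $M=(3p/\epsilon)^{p-1}$. For $p>1$, let
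$$x=\frac{\ln(1+\epsilon/2)}{p-1}\ge\frac{\epsilon}{3(p-1)}.$$
Then
$$M_t^{1/(p-1)}\le\frac1{1-e^{-x}}\le1+\frac1x\le\frac{3p}{\epsilon}.$$
So $M\ge M_t$ for all $t$, and this also holds for $p=1$.

Average (9) over $t\ge1$ with weights $\epsilon(1-\epsilon)^{t-1}$, which sum to $1$. The terms containing $D$ contribute
$$\epsilon\sum_{t\ge1}\Big[(1-\epsilon)^tD_t-(1-\epsilon)^{t-1}D_{t-1}\Big]=0,$$
because $D_0=0$ and $D_t$ is bounded. What remains is
$$V-Z\le\frac{\epsilon\,(2+\epsilon/2)}{1-(1-\epsilon)(1+\epsilon/2)}\,W=\frac{4+\epsilon}{1+\epsilon}\,W\le4W .$$

**(c)** Take all $w_t=1$, $T=\lceil1/\gamma\rceil$ and $M=M_T=(T+1)^{p-1}$. Since $\gamma\le1$, we have $M\le(3/\gamma)^{p-1}$.

Every vector $v\in B$ now has all coordinates at least $\gamma$. So for $g\ge g'$, inequality (3) gives
$$\langle g-g',v\rangle\ge\gamma\,(\lambda(g)-\lambda(g')).$$
We use this twice for each $1\le t\le T$. With $v=q_i^t$, it improves the first inequality in (7), and hence (8), by $\gamma D_t$. With $v=\mu_i$, it gives $F_T\le F_t-\gamma(D_T-D_t)$. Combining both with (5) at time $T$,
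$$V-Z\le2W+D_t-D_{t-1}-\gamma D_T .$$
Averaging over $t=1,\dots,T$ gives $V-Z\le2W+(1/T-\gamma)D_T\le2W$.

In each case $M$ is independent of $f$, and the bound holds for all $f$. By Step 1, multiplying it by $M$ bounds the least transport cost. ∎

**Proof of Theorem 6.1.** Apply Lemma 6.2 to an affordable clustering that attains $\Delta_h^*$. The columns of color $h$ are feasible for (1) with $\Delta=\Delta_h^*$. Hence $\hat\Delta_h\le\Delta_h^*$.

The optimal solutions of the $m$ programs (1) use disjoint sets of columns. Together they form a plan $y$ with $a_h\le\mu_i^y(h)\le b_h$. For finite $p$, it has $W(y)\le m2^{p-1}U^p$.

Since $a_h\le1$, the plan of Step 2 has every $\mu_i^z(h)$ within $\hat\Delta_h+\epsilon$ of $[\beta_h,\alpha_h]$. By Lemma 6.3 the output is $(\epsilon+1/\ell)$-unanimous. For finite $p$, its cost is at most $W(z)^{1/p}+\rho U$. Theorem 6.4 bounds $W(z)$ as follows.

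- In case (a), $W(z)\le2mU$.
- In case (b), $W(z)\le4m(6p/\epsilon)^{p-1}U^p$.
- In case (d), we have $a_h\ge\beta_h-\Delta_h^*\ge\gamma$, so $W(z)\le2m(6/\gamma)^{p-1}U^p$.

For $p=\infty$, measure all costs with the exponent $\bar p=\lceil\log_2n\rceil$, so that $n^{1/\bar p}\le2$. Then $W(y)\le n(2U)^{\bar p}$, and $\psi$ costs at most $2\rho U$. Theorem 6.4 gives $W(z)^{1/\bar p}=O(\bar p/\epsilon)\,U$ in case (c) and $W(z)^{1/\bar p}=O(1/\gamma)\,U$ in case (d). The output is an integral assignment, so its radius is at most its $\ell_{\bar p}$ cost. ∎

### A.3 Proofs for Sections 7 and 8

Let $\mathrm{top}_s(\Delta)$ be the sum of the $s$ largest coordinates of $\Delta$. The identity
$$\mathrm{top}_s(\Delta)=\min_{\tau\in\mathbb R}\Big(s\tau+\sum_h\max(\Delta_h-\tau,0)\Big)$$
shows that it can be minimized over $Q$ by an LP.

**Proof of Theorem 7.1.** The first claim follows from Lemma 6.2. For the second, find a balanced plan satisfying (2) and apply Lemma 6.3.

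For (a), minimize $\sum_h\Delta_h$ or $\max_h\Delta_h$ subject to (2). By the first claim, the value is at most that of any affordable clustering. Rounding adds at most $1/\ell$ per color.

For (b), sorted vectors compare lexicographically in the same way as their sequences of partial sums. As in [16], minimize $\mathrm{top}_1,\dots,\mathrm{top}_m$ over $Q$ in turn, keeping the earlier optimal values as constraints. With the auxiliary variables included, each stage optimizes over a face of one fixed polyhedron, so all numbers have polynomial length. The result $\hat\Delta$ is leximin-optimal in $Q$, and the first two claims complete the proof. ∎

**Proof of Theorem 8.1.** For each of the $t$ vectors, take a balanced plan satisfying (2). Form a plan $y$ by taking the columns of color $h$ from a plan whose vector attains $\hat\Delta_h$. Then every $\mu_i^y(h)$ is within $\hat\Delta_h$ of $[\beta_h,\alpha_h]$. Each of the $t$ plans contributes at most its whole transport cost, so
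$$W(y)\le t(2U)^p=2t\cdot2^{p-1}U^p.$$
Run Steps 2 and 3 of Algorithm 1 with these values $\hat\Delta_h$. The proof of Theorem 6.1, with $2t$ in place of $m$, gives (a) and (b).

For the last claim, take a minimizer of $\mathrm{top}_{s'}$ over $Q$ for each $s'\le m$ of the form $\lceil(1+\delta)^i\rceil$, where $i\ge0$ is an integer. There are $O(\delta^{-1}\log m)$ such values. Every $s\in\{1,\dots,m\}$ satisfies $s'\le s\le(1+\delta)s'$ for one of them. For any affordable $\phi$,
$$\mathrm{top}_s(\hat\Delta)\le\frac{s}{s'}\,\mathrm{top}_{s'}(\hat\Delta)\le(1+\delta)\,\mathrm{top}_{s'}(\Delta(\phi))\le(1+\delta)\,\mathrm{top}_s(\Delta(\phi)).$$
Ky Fan's dominance principle [17, Chapter IV] states that if $u,v\ge0$ satisfy $\mathrm{top}_s(u)\le\mathrm{top}_s(v)$ for all $s$, then $\|u\|\le\|v\|$ in every monotone symmetric norm. Apply it with $u=\hat\Delta$ and $v=(1+\delta)\Delta(\phi)$. ∎
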